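# Angle Thresholds for Runaway Motion of the LMAM Rule With Small Fixed Damping in Redundant Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The Levenberg–Marquardt rule with adaptive momentum (LMAM) takes steps of prescribed size δ at a prescribed angle θ to the Levenberg–Marquardt direction. We ask what it does after reaching the solution set of a redundant network, if the damping μ is held fixed and no step is rejected. Consider a compact region where there are at least two residuals and the Jacobian has full row rank and distinct singular values. Let μ, and then δ, be small. For θ < 30°, and for θ > arccos √(2/3) ≈ 35.26° except possibly 45°, a tangential momentum exceeding a multiple of δ² grows to a fixed fraction of the step. While they remain in the region, the weights then travel along the solution set at a speed of order δ, within O(μ) of a geodesic over bounded distances. Between the two thresholds, small tangential momentum decays and the drift is O(δ²) per step. For a single residual with nonzero gradient, we identify the limiting path as δ → 0 for every acute angle and every damping. It is a light ray whose refractive index is an explicit decreasing function of the sharpness.**

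*Index Terms*—**Adaptive momentum, averaging, geodesics, implicit bias, Levenberg–Marquardt method, redundant networks.**

## I. Introduction

A network with more weights than training targets usually has a whole manifold of exact solutions. The behavior of a training algorithm near this manifold decides which network is finally obtained. It is therefore useful to know whether an algorithm stays at the first solution it meets and, if it does not, where it goes.

Ampazis and Perantonis [1], extending a first-order rule of Perantonis and Karras [2], derived LMAM from a constrained optimization problem. Each step has a prescribed size in the Levenberg–Marquardt (LM) metric and a prescribed angle $\theta$ to the LM direction. Among all such steps it is the one best aligned with the previous step. The size does not shrink with the error, and the momentum coefficient is set by a Lagrange multiplier, so it may exceed one. In [1] the rule is combined with an acceptance test that adjusts the damping. We ask what the rule does by itself, at fixed damping, once the error is as small as its step size allows.

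Results for other methods suggest a slow drift. Arora, Li and Panigrahi [3] showed that slightly perturbed normalized gradient descent with step $\delta$ follows a first-order flow that reduces sharpness, on a time scale of $\delta^{-2}$ steps. Stochastic gradient descent has the same time scale [4]. Momentum can speed up such motion, but the limiting equations obtained in [5] and [6] are still of first order. Continuous models of oscillating momentum methods are developed in [7], and second-order mechanics is introduced by design in [8] in order to sample minima.

The LMAM rule behaves differently. We show the following, in a compact region where the Jacobian has full row rank and for small steps.

- With at least two residuals, distinct singular values and small damping, the fate of small tangential momentum is decided by the sign of an explicit function of $\theta$, provided $\theta\ne45^\circ$. The sign changes at $\cos^2\theta=3/4$ and at $\cos^2\theta=2/3$.
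- Where the sign is positive, tangential momentum above the scale $\delta^2$ grows and then persists. The weights cover a distance of order one in $O(\delta^{-1})$ steps, along a nearly geodesic path.
- With one residual, the limit is exactly a geodesic flow of a conformal metric, for every acute angle and every damping. It is thus a conservative second-order system.

To our knowledge, neither the thresholds nor these limits have been described before. The growth of tangential momentum resembles the "flying ice cube" effect of molecular dynamics, in which velocity rescaling transfers energy from vibration to translation [9], [10]. Here the transfer reverses in a window of angles. The idea that fast normal oscillations exert a tangential force goes back to Rubin and Ungar [11]. Our proofs follow the method of averaging [12], but all estimates are derived below.

Section II puts the rule into convenient coordinates. Section III computes the average momentum coefficient. Section IV establishes the thresholds, Section V identifies the paths, and Section VI concludes.

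## II. The LMAM Rule Near a Solution

Let $r:\mathbb R^W\to\mathbb R^p$, with $p<W$, be the vector of residuals. We assume it is smooth, as it is for sigmoid networks. Let $J$ be its Jacobian, and put

$$E=\tfrac12|r|^2,\qquad H=J^TJ+\mu I,\qquad K=JJ^T .$$

We write $\delta$ for the parameter $\delta P$ of [1]. For $0<\theta<\pi/2$, let

$$\xi=\cos\theta,\qquad s=\sin\theta,\qquad c=\cos2\theta,\qquad h=\delta/\sqrt\mu .$$

Given $w_0$ and $d_{-1}$, the rule is $w_{t+1}=w_t+d_t$, where $d_t$ solves

$$\begin{aligned}\text{maximize}\quad& d^TH_td_{t-1}\\ \text{subject to}\quad& d^TH_td=\delta^2,\qquad \nabla E_t^Td=-\xi\delta\,(\nabla E_t^TH_t^{-1}\nabla E_t)^{1/2}.\end{aligned}\tag{1}$$

Its solution is given by equations (19), (24), (27) and (28) of [1]. Note that $|d_t|\le h$.

Throughout, **$\mu$ is fixed and every step is accepted**. The acceptance test of [1] can be passed only if $E\ge0.1\,|\nabla E^Td|$. Near a regular solution this forces $\mu\to\infty$ as $r\to0$, so that $H$ loses its second-order information. Our results concern the rule without that test.

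*Assumption 1:* $\Omega\subset\mathbb R^W$ is a compact set on which $J$ has rank $p$. All statements about trajectories apply up to their first exit from $\Omega$.

*Assumption 2 (used only where stated):* $p\ge2$, and the eigenvalues of $K$ are distinct at each point of $\Omega$.

Constants in $O(\cdot)$ may depend on $r$, $\Omega$ and $\theta$. Those in $O_\mu(\cdot)$ may also depend on $\mu$.

Let $P=I-J^TK^{-1}J$ be the orthogonal projector onto $\ker J$, and let $A=K(K+\mu I)^{-1}$. We represent the residual and a step $d$ by

$$g=A^{1/2}r/\delta,\qquad u=A^{-1/2}Jd/\delta,\qquad V=Pd/h .$$

Then

$$d^THd=\delta^2(|u|^2+|V|^2),\qquad \nabla E^Td=\delta^2g^Tu,\qquad \nabla E^TH^{-1}\nabla E=\delta^2|g|^2 .$$

Put $\gamma=|g|$, $n=g/\gamma$ and $v=|V|$. We call $v$ the *tangential share* of the step. The constraints in (1) become

$$|u_t|^2+v_t^2=1,\qquad n_t^Tu_t=-\xi .\tag{2}$$

Let $(\tilde u_t,\tilde V_t)$ be the coordinates of $d_{t-1}$ at the new point $w_t$, and let $\chi_t=n_t^T\tilde u_t$. By the Cauchy–Schwarz inequality, the maximizer is

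$$u_t=\sigma_t(\tilde u_t-\chi_tn_t)-\xi n_t,\qquad V_t=\sigma_t\tilde V_t,\qquad \sigma_t=\frac{s}{\sqrt{|\tilde u_t|^2+|\tilde V_t|^2-\chi_t^2}} .\tag{3}$$

The number $\sigma_t$ is the momentum coefficient $1/(2\lambda_2)$ of [1]. If $g_t=0$, any unit vector may serve as $n_t$. If the denominator in (3) vanishes, any step satisfying (2) may be taken.

Taylor's formula gives

$$g_{t+1}=g_t+A_tu_t+O_\mu(\delta+\delta\gamma_t),\qquad \tilde u_{t+1}=u_t+O_\mu(\delta),\qquad \tilde V_{t+1}=V_t+O_\mu(\delta).\tag{4}$$

We call the set $\{\gamma\le2/\xi\}$ the *layer*. In it, $E=O_\mu(\delta^2)$.

*Lemma 1:* Let $p=1$, or let $\mu$ be sufficiently small. If $\delta$ and $|r_0|$ are below a constant depending on $\mu$, the trajectory enters the layer within $O_\mu(1+|r_0|/\delta)$ epochs and remains in it.

*Proof:* By (2), $|g_t+u_t|^2\le\gamma_t^2-2\xi\gamma_t+1$. Hence $|g_t+u_t|\le\max(\gamma_t-\xi/2,\,1/\xi)$. Since $A_t=I+O(\mu)$, (4) and induction give $\gamma_{t+1}\le\max(\gamma_t-\xi/4,\,2/\xi)$. For $p=1$ we argue in the same way from $|g_t+A_tu_t|=|\gamma_t-\xi A_t|$, where $A_t<1$ is bounded away from zero. ∎

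From now on, trajectories start in the layer. The normal part of the step is

$$\nu_t=(I-P_t)d_t=J_t^TK_t^{-1}(r_{t+1}-r_t)+O_\mu(\delta^2).$$

Since $r_t=O_\mu(\delta)$, summation by parts shows that

$$\sum_{j<t}B_j\nu_j=O_\mu(\delta+t\delta^2)\tag{5}$$

for any bounded matrices $B_j$ with $B_{j+1}-B_j=O_\mu(\delta)$. Any faster motion must therefore come from the tangential share, which by (3) is governed by the product of the $\sigma_t$.

## III. The Average Momentum Coefficient

If we freeze $A$ at a point of $\Omega$ and drop the errors in (4), we obtain the *frozen map*

$$\begin{gathered}g_{t+1}=g_t+Au_t,\qquad \chi_{t+1}=n_{t+1}^Tu_t,\qquad \sigma_{t+1}=s\,(1-\chi_{t+1}^2)^{-1/2},\\ u_{t+1}=\sigma_{t+1}(u_t-\chi_{t+1}n_{t+1})-\xi n_{t+1},\qquad v_{t+1}=\sigma_{t+1}v_t .\end{gathered}\tag{6}$$

It is exact when $r$ is affine. We write $A=I+\mu D$, where $D=-(K+\mu I)^{-1}$. Under Assumption 2 and for $0\le\mu\le1$, the matrix $D$ ranges over a compact set of symmetric matrices with distinct eigenvalues.

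For $A=I$ and small $v$, the point $g_t$ settles into uniform rotation on a circle, with $\sigma_t=1$. The anisotropy $\mu D$ changes the mean of $\log\sigma_t$ only at second order. The coefficient turns out to be

$$\Lambda=2\cot^2\theta\;\frac{(2c-1)(3c-1)}{4c^2-3c+1}.\tag{7}$$

The denominator is positive. Since $c=2\xi^2-1$, we have $\Lambda<0$ exactly when $2/3<\xi^2<3/4$.

*Lemma 2:* Let Assumption 2 hold, and let $\xi^2\notin\{1/2,2/3,3/4\}$. There are constants $\bar v,\mu_0,\kappa,C_0>0$ with the following property. If $\mu\le\mu_0$ and an orbit of (6) has $s/2\le\gamma_0\le2/\xi$ and $v_0,\dots,v_N\le\bar v$, then

$$\operatorname{sgn}(\Lambda)\sum_{t=1}^N\log\sigma_t\ \ge\ \kappa\mu^2N-C_0 .\tag{8}$$

*Proof:* Take $\bar v\le s/2$ and put $\eta=\bar v^2+\mu$, which we assume small. The constants in $O(\cdot)$ below do not depend on $\bar v$, $\mu$ or $N$. Define

$$R_t=\frac{1-v_t^2}{2\xi},\qquad x_t=\chi_t-\xi,\qquad y_t=\gamma_t-R_t,\qquad \Delta_t=\gamma_{t+1}-\gamma_t .$$

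*Step 1: The orbit approaches a circle.* From (2) and (6),

$$\gamma_{t+1}=\sqrt{(\gamma_t-\xi)^2+s^2-v_t^2}+O(\mu),\tag{9}$$

so $s/2\le\gamma_t\le2/\xi$ throughout. The parallelograms spanned by $(u_t,g_t)$ and $(u_t,g_{t+1})$ have the same area up to $O(\mu)$. Hence

$$1-\chi_{t+1}^2=v_t^2+(s^2-v_t^2)\,\gamma_t^2/\gamma_{t+1}^2+O(\mu).\tag{10}$$

It follows that $|\chi_{t+1}|$ is bounded away from one, and that

$$\log\sigma_{t+1}=O(|\Delta_t|+\mu),\qquad v_{t+1}^2-v_t^2=O\big(\bar v^2(|\Delta_t|+\mu)\big).$$

The square root in (9) is Lipschitz in $v_t^2$, and its derivative in $\gamma_t$ has modulus at most some $q_0<1$. Therefore

$$|\Delta_{t+1}|\le\big(q_0+O(\bar v^2)\big)|\Delta_t|+O(\mu),$$

and $\Delta_t=O(q^t+\mu)$ for a fixed $q<1$.

The epochs $t<3/\mu$ thus contribute $O(1)$ to the sum in (8). Below, sums without limits run over $3/\mu\le t\le N$, and pointwise estimates refer to $t\ge1/\mu$.

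Expanding $|g_t+u_t|^2$ and $u_t^Tg_{t+1}$ gives the exact identities

$$\begin{aligned}\gamma_{t+1}^2-\gamma_t^2&=-2\xi y_t+2\mu\,g_{t+1}^TDu_t-\mu^2|Du_t|^2,\\ x_{t+1}\gamma_{t+1}&=\mu\,u_t^TDu_t-\xi\Delta_t-2\xi y_t .\end{aligned}\tag{11}$$

Consequently $x_t,y_t=O(\mu)$. We also have $R_{t+1}-R_t=O(\eta\mu)$.

*Step 2: The first-order terms cancel.* Let $\mathcal E_t=g_t^TA^{-1}g_t-\xi\gamma_t$. By (6), the increment of $g^TA^{-1}g$ equals $u_t^T(g_t+g_{t+1})=\chi_{t+1}\gamma_{t+1}-\xi\gamma_t$. Hence $\mathcal E_t-\mathcal E_{t-1}=x_t\gamma_t$, that is,

$$x_t=\frac{\mathcal E_t-\mathcal E_{t-1}}{R_t}-\frac{x_ty_t}{R_t}.\tag{12}$$

In the first term, write $\mathcal E_t=(R_t^2-\xi R_t)+O(\mu)$. The leading part gives a Riemann sum for $\int(2R-\xi)\,dR/R$, with error $O(\eta^2\mu^2)$ per epoch. The remainder contributes $O(\mu+\eta\mu^2N)$ after summation by parts. So the first term of (12) sums to $O(1+\eta\mu^2N)$.

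Taylor expansion of $\sigma_t$ in (6) gives

$$\log\sigma_t=\frac{\xi}{s^2}x_t+\frac{1+\xi^2}{2s^4}x_t^2+O(\mu^3).$$

Since $1/R_t=2\xi+O(\eta)$, we obtain

$$\sum\log\sigma_t=\sum\Big[\frac{1+\xi^2}{2s^4}x_t^2-\frac{2\xi^2}{s^2}x_ty_t\Big]+O(1+\eta\mu^2N).\tag{13}$$

It now suffices to know $x_t$ and $y_t$ to first order.

*Step 3: The first-order response.* Let $m_t$ be the unit vector along $u_t+\xi n_t$. It is orthogonal to $n_t$. Put

$$z_t=n_t+im_t,\qquad \alpha_t=\tfrac12\bar z_t^TDz_t,\qquad \beta_t=\tfrac12z_t^TDz_t .$$

Up to $O(\eta)$, we have $u_t=-\xi n_t+sm_t$, $\;n_{t+1}=n_t+2\xi u_t$ and $m_{t+1}=(u_t-\xi n_{t+1})/s$. In complex form,

$$u_t=-\operatorname{Re}(e^{i\theta}z_t)+O(\eta),\qquad z_{t+1}=-e^{2i\theta}z_t+O(\eta).\tag{14}$$

Hence $\alpha_{t+1}=\alpha_t+O(\eta)$ and $\beta_{t+1}=e^{4i\theta}\beta_t+O(\eta)$. Substituting (14) into (11) gives, up to $O(\eta\mu)$,

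$$\begin{aligned}y_{t+1}+c\,y_t&=\mu\big[\xi\alpha_t+\operatorname{Re}(e^{3i\theta}\beta_t)\big],\\ x_{t+1}&=2\xi\mu\big[\alpha_t+\operatorname{Re}(e^{2i\theta}\beta_t)\big]-2\xi^2(y_t+y_{t+1}).\end{aligned}$$

Because $|c|<1$, errors in the first recurrence do not accumulate, and its initial value is forgotten geometrically. For $t\ge3/\mu$ we therefore have, up to $O(\eta\mu)$,

$$y_t=\mu\Big[\frac{\alpha_t}{2\xi}+\operatorname{Re}(Y\beta_t)\Big],\qquad x_t=\mu\operatorname{Re}(X\beta_t),\tag{15}$$

where

$$Y=\frac{e^{3i\theta}}{e^{4i\theta}+c},\qquad X=2\xi e^{-4i\theta}\big[e^{2i\theta}-\xi(1+e^{4i\theta})Y\big]=4i\xi^2s(1-2c)\,e^{-3i\theta}\,Y .$$

We shall use an elementary fact. If a bounded sequence satisfies $b_{t+1}=\omega b_t+O(\eta)$ with a fixed $\omega\ne1$, then any $k$ consecutive terms sum to $O(1+\eta k)$. This follows by summing the recurrence. It applies to $\alpha_t\beta_t$ with $\omega=e^{4i\theta}$. It also applies to $\beta_t^2$ with $\omega=e^{8i\theta}$, because $\theta\ne45^\circ$.

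When (15) is inserted into (13), the only remaining term is a multiple of $\mu^2|\beta_t|^2$. Using $\sin3\theta=s(2c+1)$, its coefficient is

$$\frac{1+\xi^2}{4s^4}|X|^2-\frac{\xi^2}{s^2}\operatorname{Re}(X\bar Y)=\frac{4\xi^4}{s^2}(2c-1)\big[(1+\xi^2)(2c-1)+s^2(2c+1)\big]|Y|^2 .$$

The bracket equals $3c-1$, and $|Y|^{-2}=2\xi^2(4c^2-3c+1)$. The coefficient is therefore $\Lambda$, and

$$\sum\log\sigma_t=\Lambda\mu^2\sum|\beta_t|^2+O(1+\eta\mu^2N).\tag{16}$$

*Step 4: The mean of $|\beta_t|^2$ is bounded below.* The number $\beta_t$ vanishes when $D$ is isotropic on the plane of $n_t$ and $m_t$. Such planes exist if $p\ge3$, and we must show that the orbit cannot stay near them.

Let $\Pi_t$ project onto the orthogonal complement of this plane. By (6), $\Pi_tn_{t+1}=\mu\Pi_tDu_t/\gamma_{t+1}$. Also, $m_{t+1}$ is the unit vector along $u_t-\chi_{t+1}n_{t+1}$. Thus

$$\Pi_tz_{t+1}=2\xi\mu(1-i\cot\theta)\,\Pi_tDu_t+O(\eta\mu).$$

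The components of $n_{t+1}$ and $m_{t+1}$ within the plane are then orthonormal up to $O(\mu^2)$. By (14) they have the orientation of $(n_t,m_t)$. So there is a complex number $\omega_t=-e^{2i\theta}+O(\eta)$ of modulus one such that

$$z_{t+1}=\omega_t\big[z_t-i\mu\cot\theta\;\Pi_tD(z_t+e^{-2i\theta}\bar z_t)\big]+O(\eta\mu).\tag{17}$$

Consider a block of $\lceil1/\mu\rceil$ epochs starting at $t_0\ge3/\mu$. Put $\rho_t=\omega_{t_0}\cdots\omega_{t-1}$ and $\zeta_t=z_t/\rho_t$. The elementary fact of Step 3 applies to $\Pi_tD\bar z_t/\rho_t$, with $\omega=e^{-4i\theta}$. Moreover, $\Pi_tDz_t=Dz_t-\alpha_tz_t-\beta_t\bar z_t$. Summing (17) within the block gives

$$\zeta_t=\zeta_{t_0}-i\mu\cot\theta\sum_{j=t_0}^{t-1}(D-\alpha_jI)\zeta_j+O\Big(\eta+\mu\sum_{j=t_0}^{t-1}|\beta_j|\Big).\tag{18}$$

We claim that there is $\kappa_0>0$ such that, for all small $\eta$, the mean of $|\beta_t|^2$ over every block is at least $\kappa_0$. Otherwise, take a sequence of blocks along which both $\eta$ and this mean tend to zero.

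Interpolate $\zeta_t$ linearly in $\tau=\mu(t-t_0)$. These functions are bounded and uniformly Lipschitz. Along a subsequence they converge on $[0,1)$, and $D$ converges to a matrix with distinct eigenvalues $a_1,\dots,a_p$. By (18), the limit satisfies

$$\zeta'=-i\cot\theta\,\big(D-\alpha(\tau)I\big)\zeta,\qquad \alpha=\tfrac12\bar\zeta^TD\zeta .$$

It also satisfies $\zeta^T\zeta=0$ and $|\zeta|^2=2$, as every $z_t$ does. In an eigenbasis of $D$, the condition $\zeta^T\zeta=0$ reads

$$\sum_{k=1}^p\zeta_k(0)^2\,e^{-2ia_k\tau\cot\theta}=0\qquad(0\le\tau<1).$$

Exponentials with distinct exponents are linearly independent. Hence $\zeta(0)=0$, a contradiction.

It follows that $\sum|\beta_t|^2\ge\kappa_0N-O(1/\mu)$. For small $\eta$, (16) now gives (8) with $\kappa=|\Lambda|\kappa_0/2$. ∎

## IV. Angle Thresholds

We now return to the nonlinear iteration.

*Theorem 1:* Let Assumptions 1 and 2 hold, and let $\xi^2\notin\{1/2,2/3,3/4\}$. There are $\mu_0,v_*>0$, depending only on $r$, $\Omega$ and $\theta$, with the following property. For each $\mu\le\mu_0$ there is $C_\mu$ such that, for all sufficiently small $\delta$, every trajectory of (1) that starts in the layer satisfies:

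(a) If $\xi^2>3/4$ or $\xi^2<2/3$, and $v_0\ge C_\mu\delta$, then

$$v_t\ge v_*\quad\text{for all } t\ge C_\mu\log(1/\delta).$$

(b) If $2/3<\xi^2<3/4$ and $v_0,v_1\le v_*$, then

$$|w_t-w_0|\le C_\mu(\delta+t\delta^2)\quad\text{for all } t .$$

*Proof:* Take the constants of Lemma 2, and an integer $M=M(\mu)$ with $\kappa\mu^2M\ge C_0+2$. Let $\mathcal K$ be the compact set of states satisfying (2) with $s/2\le\gamma\le2/\xi$ and $v\le\bar v$. By (9) and (10), the frozen map is smooth in $(g,u,A)$ near $\mathcal K$. Its coefficient $\sigma$ is bounded on $\mathcal K$ by some $L\ge1$ independent of $\mu$. By (4) and (9), $v_t\le\bar v$ implies $\gamma_{t+1}\ge s/2$ for the true trajectory as well.

Suppose that $\gamma_t\ge s/2$ and $v_t,\dots,v_{t+k}\le\bar v/2$, where $k\le M$. Start the frozen map from $(g_t,u_t)$ with $A=A_t$. By (4) and induction, its values of $g$, $u$, $v^2$ and $\sigma$ differ from the true ones by $O_\mu(\delta)$ during these $k$ epochs. In particular it stays in $\mathcal K$. If $G_k$ is the product of its first $k$ coefficients, then (3) and (4) give

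$$v_{t+k}=G_kv_t+O_\mu(\delta).\tag{19}$$

*(a)* By Lemma 2, $G_k\ge e^{-C_0}$ and $G_M\ge e^2$. If $v_t/\delta$ exceeds a suitable constant depending on $\mu$, then (19) gives

$$v_{t+k}\ge\tfrac12e^{-C_0}v_t,\qquad\text{and}\qquad v_{t+M}\ge e\,v_t\ \text{ when } k=M.\tag{20}$$

At every epoch, (3) and (4) give $\sigma_{t+1}\ge s-O_\mu(\delta)$. So $v_{t+1}\ge sv_t/2$ whenever $v_t/\delta$ is large enough.

Call a maximal interval of epochs with $v_t\le\bar v/2$ a *run*. Inequalities (20) apply, block after block, from the second epoch of a run. For large $C_\mu$, a run that starts at $t=0$ therefore ends within $C_\mu\log(1/\delta)$ epochs. Any other run is preceded by an epoch with $v>\bar v/2$. Its first two shares are then at least $s^2\bar v/8$, and by (20) all its shares are at least $s^2e^{-C_0}\bar v/16$. We take $v_*$ no larger than this number.

*(b)* Now $G_k\le e^{C_0}$ and $G_M\le e^{-2}$. We also require $v_*\le e^{-C_0}\bar v/(8L)$. Suppose a block starts with $v_t\le v_*$ and $\gamma_t\ge s/2$, as is the case at $t=1$. Whenever (19) applies, it gives $v_{t+k}\le\bar v/(4L)$, and hence $v_{t+k+1}\le\bar v/2$. So (19) applies to the whole block, and

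$$v_{t+M}\le e^{-2}v_t+O_\mu(\delta)\le v_* .$$

Iterating gives $v_t=O_\mu(e^{-t/M}+\delta)$. The tangential parts of the steps have lengths $hv_t$, and the normal parts are controlled by (5). This proves the bound. ∎

The hypothesis in (a) asks only for a tangential step $|P_0d_0|$ of order $\delta^2$. For affine residuals, any nonzero amount suffices.

*Corollary 1:* Let $r(w)=Jw-b$, where $J$ has full row rank $p\ge2$ and distinct singular values. Let $\theta$ and $\mu$ be as in Theorem 1(a). For every $\delta>0$, every $w_0$ and every $d_{-1}$ with $Pd_{-1}\ne0$, the error is eventually $O(\delta^2)$, while

$$\liminf_{t\to\infty}|w_t|/t\ \ge\ v_*\delta/\sqrt\mu .$$

*Proof:* The errors in (4) and (19) vanish. Lemma 1 therefore holds for all $\delta$ and $r_0$, and the proof of (a) needs only $v_t>0$. By (3), each $Pd_t$ is a positive multiple of $Pd_{-1}$, so the lengths $hv_t$ add. ∎

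The threshold $\xi=\sqrt3/2\approx0.866$ lies inside the range $0.85<\xi<0.95$ recommended in [1]. At the two ends of that range, (7) gives $\Lambda\approx-0.42$ and $\Lambda\approx13.6$.

## V. Limiting Paths

Let $\Gamma$ be the manifold of zeros of $r$ at which $J$ has rank $p$. Define

$$\ell_t=hv_t,\qquad T_t=V_t/v_t,\qquad S_t=\sum_{j<t}\ell_j .$$

We compare the iterates with a curve $\psi(S)$ in $\Gamma$, parametrized by Euclidean arc length. It starts at the point of $\Gamma$ nearest to $w_0$, in the direction of the tangential projection of $T_0$. By the implicit function theorem, these data differ from $(w_0,T_0)$ by $O_\mu(\delta)$.

*Theorem 2:* Let Assumption 1 hold, let the trajectory start in the layer, and fix $\bar S>0$. For sufficiently small $\delta$, the following estimates hold while $S_t\le\bar S$ and both curves remain in $\Omega$. The constants may depend on $\bar S$.

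(a) In the setting of Theorem 1(a), count epochs from a time after which $v_t\ge v_*$. Let $\psi$ be a geodesic of $\Gamma$. Then $S_t\ge v_*ht$ and

$$|w_t-\psi(S_t)|=O(\mu)+O_\mu(\delta).$$

(b) Let $p=1$, and let $\mu>0$ and $0<\theta<\pi/2$ be arbitrary. Let $\psi$ be a geodesic of the metric $\mathcal N^2|dw|^2$ on $\Gamma$, where

$$\mathcal N(w)=\Big(1+\frac{\mu}{|\nabla r(w)|^2}\Big)^{\frac12\cot^2\theta}.\tag{21}$$

Then $S_t=sht$ and $|w_t-\psi(S_t)|=O_\mu(\delta)$.

*Proof:* In case (b), (2) forces $u_t=-\xi n_t$ and $v_t=s$. In both cases, then, $\ell_t$ is comparable to $h$ with constants independent of $\mu$, and only $O(1/h)$ epochs are involved.

Let $P'[a]$ be the derivative of $P$ in the direction $a$, and let $Q_t=I-T_tT_t^T$. By (3), $T_{t+1}$ is the unit vector along

$$P_{t+1}d_t=\ell_tT_t+P'[d_t]d_t+O(h^3).$$

Therefore

$$T_{t+1}=T_t+\ell_t^{-1}Q_tP'[d_t]d_t+O(h^2).$$

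Insert $d_t=\ell_tT_t+\nu_t$. The terms linear in $\nu_t$ have bounded coefficients that change by $O(h)$ per epoch, so (5) applies to them. Since $PP'[a]P=0$, the vector $P'[T_t]T_t$ is already orthogonal to $T_t$. We obtain

$$\begin{aligned}w_t&=w_0+\sum_{j<t}\ell_jT_j+O_\mu(\delta),\\ T_t&=T_0+\sum_{j<t}\ell_j\big(P'[T_j]T_j+f_j\big)+O_\mu(\delta),\qquad f_j=\ell_j^{-2}Q_jP'[\nu_j]\nu_j .\end{aligned}\tag{22}$$

*(a)* Since $|J_jd_j|\le\delta$, we have $\nu_j=O(\delta)$, and so $f_j=O(\mu)$. Thus (22) is Euler's scheme for the geodesic equation $\ddot\psi=P'[\dot\psi]\dot\psi$, with accumulated defect $O(\mu)+O_\mu(\delta)$. The discrete Gronwall inequality gives the claim.

*(b)* Here $K=|\nabla r|^2$, and $\nu_j$ is parallel to $\nabla r$. Differentiating $P\nabla r=0$ gives

$$P'[\nu_j]\nu_j=-\tfrac12|\nu_j|^2\,P\nabla\log K .$$

Moreover, $|\nu_j|^2=\xi^2\delta^2/(K+\mu)$ and $\ell_j^2=s^2\delta^2/\mu$. Hence

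$$f_j=-\frac{\cot^2\theta}{2}\,\frac{\mu}{K+\mu}\,Q_jP\nabla\log K=Q_jP\nabla\log\mathcal N .$$

Now (22) is Euler's scheme, with accumulated defect $O_\mu(\delta)$, for

$$\ddot\psi=P'[\dot\psi]\dot\psi+(I-\dot\psi\dot\psi^T)P\nabla\log\mathcal N .\tag{23}$$

This is the equation of the geodesics of $\mathcal N^2|dw|^2$ in Euclidean arc length. Gronwall's inequality completes the proof. ∎

For $p=1$, the quantity $|\nabla r|^2$ is the sharpness on $\Gamma$, that is, the largest eigenvalue of $\nabla^2E$. Equation (23) is Fermat's law for the refractive index (21), so the path bends toward flatter solutions.

The limiting flow nevertheless has no friction. On the unit sphere of a tangent space of $\Gamma$, the field $T\mapsto(I-TT^T)a$ has divergence $-(W-2)T^Ta$. Hence (23) preserves the density $\mathcal N^{W-2}$ on the unit tangent bundle. If $\Gamma$ is compact, Poincaré's recurrence theorem shows that almost every limiting path returns arbitrarily close to its starting point, however sharp that solution is. By contrast, the limiting flow of normalized gradient descent lowers the sharpness monotonically [3].

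## VI. Conclusion

We have studied the LMAM rule, with fixed damping and small steps, near a regular manifold of solutions. For at least two residuals, distinct singular values and small damping, it amplifies tangential momentum above the scale $\delta^2$ when $\cos^2\theta>3/4$ or $\cos^2\theta<2/3$, with the possible exception of $45^\circ$. The weights then travel along nearly geodesic paths at a fixed fraction of the largest speed that the step size permits. In the window between the thresholds, small tangential momentum is damped. For one residual, the limiting path obeys Fermat's law with an index determined by the sharpness.

The three angles with $\cos^2\theta\in\{1/2,2/3,3/4\}$ remain open for several residuals, as do large damping, repeated singular values and the exact terminal speed. The results do not apply when the acceptance test of [1] is active. They show that, at the value $\xi=0.95$ used in [1], the rule alone can fail to keep the weights bounded even for a linear least-squares problem.
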